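# Combinatorial Pure Exploration with Partial Linear Feedback: The Minimax Sample Complexity up to a Sharp Logarithm of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration with partial linear feedback (CPE-PL), introduced by Du, Kuroki and Chen. Pulling an action $x$ reveals $M_x(\theta+\eta)$ with noise $\eta\in[-1,1]^d$, and rewards are $L_p$-Lipschitz in $\theta$. Their sample complexity multiplies $L_p^2\Delta_{\min}^{-2}\ln(1/\delta)$ by a constant $|\sigma|\beta_\sigma^2$ that depends on a global observer set. We determine how far this constant can be lowered for every system of feedback matrices. The best possible constant lies between $\Omega(\Gamma/\ln 2k)$ and $O(\Gamma)$, where $\Gamma$ is an explicit design value and $k$ is the largest rank of a feedback matrix. The bounds therefore match up to a universal factor for all scalar feedback. The logarithm is sharp: on explicit 0/1 feedback matrices, a nonlinear estimator beats all unbiased linear estimators by a factor of order $\ln k$. Our main tool strengthens Grothendieck's inequality. Given a Gaussian vector with variances at most one, in any dimension, we construct a vector with entries $O(\sqrt{\ln 2k})$ whose $k$-dimensional marginals all hide shifts as well as the Gaussian ones, up to a constant.

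## 1 Introduction

In best arm identification, a learner samples actions until it can name the best one with error probability at most $\delta$. Chen et al. (2014) extended this task to combinatorial actions built from $d$ base arms. Du, Kuroki and Chen (2021) then proposed CPE-PL, in which an action reveals only a linear image of the outcomes of the base arms and the reward may be nonlinear. Their algorithm GCB-PE repeatedly pulls a fixed set $\sigma$ of actions and applies least squares. It uses

$$O\left(\frac{|\sigma|\beta_\sigma^2L_p^2}{\Delta_{\min}^2}\ln\frac{\beta_\sigma^2L_p^2}{\Delta_{\min}^2\delta}\right)$$

samples, where $\beta_\sigma$ is the largest possible estimation error after one pass over $\sigma$. They give no lower bound for CPE-PL, and they leave adaptive strategies open.

We ask for the smallest number that can replace $|\sigma|\beta_\sigma^2$. The difficulty comes from the noise model. Standard lower bounds add Gaussian noise to the observation. Here the noise is bounded and enters before the feedback matrix, so one distribution on the cube must hide $\theta$ from all the matrices at once. Shrinking a Gaussian until it fits in the cube costs a factor $\ln d$. Taking its signs preserves the covariance up to a constant, but then one generic linear measurement reveals the whole noise vector.

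We show that the true cost of boundedness is the logarithm of the feedback rank $k$, regardless of the dimension and the number of actions. Table 1 states the results in terms of the design value $\Gamma$ defined in (2).

**Table 1.** Coefficient of $L_p^2\Delta_{\min}^{-2}\ln(1/\delta)$ for CPE-PL. Every observer set satisfies $\Gamma\le\frac\pi2|\sigma|\beta_\sigma^2$.

| Result | Coefficient | Case | Strategy |
|---|---|---|---|
| Lower bound (Thm. 2) | $\Omega(\Gamma/\ln 2k)$ | Every system | Any |
| MW-PE, linear (Thm. 3) | $O(\Gamma)$ | Every system | Adaptive |
| MW-PE, nonlinear (Thm. 4) | $O(\Gamma/\ln k)$ | Explicit 0/1 systems | Adaptive |
| GCB-PE (Du et al. 2021) | $O(\lvert\sigma\rvert\beta_\sigma^2)$ | Every system | Static |

Our contributions are:

- (a) a lower bound for every feedback system, which an algorithm matches up to $O(\ln 2k)$;
- (b) an example showing that this logarithm cannot be removed;
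- (c) a tight worst-case factor $\Theta(d)$ between static and adaptive strategies for scalar feedback;
- (d) tight constants for online ranking and crowdsourcing.

These results concern samples. The lower bound holds for any running time, and we do not claim that our algorithm runs in time polynomial in $d$. Proofs are in the appendix.

### 1.1 State-of-the-art Related Work

The feedback model and the constant $\beta_\sigma$ come from the regret analysis of Lin et al. (2014). Kuroki, Honda and Sugiyama (2020) survey its pure exploration version. We know of no earlier lower bound for general feedback systems with noise in the cube.

For linear bandits with additive Gaussian noise, Fiez et al. (2019) prove a design-based lower bound, and Weltz et al. (2023) allow action-dependent variances. Ezer, Peled-Cohen and Mansour (2026) place the noise in the parameter, as we do, and bound the regret under scalar bandit feedback.

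In estimation, Juditsky and Nemirovski (2018) show that linear estimates are minimax up to logarithms under additive Gaussian noise. Chen, Valiant and Valiant (2020) use the semidefinite Grothendieck problem to optimize linear estimators of bounded data from sampled coordinates. Our $\Gamma$ uses the same relaxation of the cube.

We borrow several ideas:

- Truncating Gaussians and absorbing or iterating the error is a classical route to Grothendieck's inequality (see Pisier 2012; Blei 2014). The case $k=1$ of Theorem 1 is close to Maurey's (1974) theorem that operators from $\ell_1$ to Hilbert space are $p$-summing for all $p>0$.
- Integration by parts with an adapted, shrinking residual appears in Hairer and Mattingly (2006).
- Our algorithm uses matrix multiplicative weights (Arora and Kale 2007) in the manner of Blackwell (1956), with the stopping rule of GCB-PE.
- Our example exploits the classical fact that Euclidean subspaces of $\ell_\infty$ admit no linear projection of small norm. For related separations in optimal recovery, see Creutzig and Wojtaszczyk (2004).

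## 2 Problem Statements

**CPE-PL.** A *feedback system* consists of an action set $\mathcal X\subseteq\{0,1\}^d$ with $|\mathcal X|\ge2$ and known matrices $M_x\in\mathbb R^{m_x\times d}$. Its *rank* is $k=\max_x\operatorname{rank}M_x$. The unknown vector $\theta$ satisfies $\|\theta\|_2\le L$ for a known $L\ge1$.

At time $t$ the learner pulls $x_t$ and sees only $y_t=M_{x_t}(\theta+\eta_t)$. The vectors $\eta_t\in[-1,1]^d$ are independent and centered. Their laws are unknown and do not depend on the actions. A known function $\bar r(x,\theta)$ gives the expected reward. The best action $x^*$ is unique and leads by $\Delta_{\min}$. We keep both assumptions of Du et al.

**Assumption 1.** Each $\bar r(x,\cdot)$ is $L_p$-Lipschitz in the Euclidean norm.

**Assumption 2.** The rows of the matrices $M_x$, for $x$ in some set $\sigma\subseteq\mathcal X$, span $\mathbb R^d$.

For such a *global observer set*, with stacked matrix $M_\sigma$,

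$$\beta_\sigma=\max_{\eta_x\in[-1,1]^d}\Big\|(M_\sigma^\top M_\sigma)^{-1}\sum_{x\in\sigma}M_x^\top M_x\eta_x\Big\|_2 .$$

**The optimal constant.** An algorithm is *$\delta$-correct* if on every instance it returns a wrong action with probability at most $\delta$. It has *sample complexity* $T$ on an instance if it returns $x^*$ within $T$ pulls with probability at least $1-\delta$.

Fix the feedback system. Let $T^*(\varepsilon,\delta)$ be the least $T$ such that, for every reward satisfying Assumption 1, some $\delta$-correct algorithm has sample complexity $T$ on all instances with $\Delta_{\min}\ge L_p\varepsilon$. Define

$$\kappa^*=\limsup_{\varepsilon\to0}\ \limsup_{\delta\to0}\ \frac{\varepsilon^2\,T^*(\varepsilon,\delta)}{\ln(1/\delta)}.$$

An algorithm is *static* if it draws its action sequence before seeing any feedback. It may still stop adaptively. Restricting to static algorithms defines $\kappa^*_{\rm static}$. The theorem of Du et al. gives $\kappa^*\le\kappa^*_{\rm static}=O(|\sigma|\beta_\sigma^2)$.

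**Notations.** We write $\xi_{\min}$ and $\xi_{\max}$ for extreme eigenvalues, $\|v\|_W^2=v^\top Wv$, and $\triangle(\mathcal X)$ for the distributions on $\mathcal X$. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and apply it to random vectors through their laws. All constants in $O,\Omega,\Theta$ are universal.

Let $\mathcal S=\{\Sigma\succeq0:\Sigma_{ee}\le1\text{ for all }e\in[d]\}$, and let $\mathcal S_+$ be its positive definite members. For $\Sigma\succ0$ put $J_M(\Sigma)=M^\top(M\Sigma M^\top)^+M$. This is the Fisher information of one observation under $N(0,\Sigma)$ noise. It satisfies $J_M\Sigma J_M=J_M$ and

$$v^\top J_M(\Sigma)v=\min\{y^\top\Sigma^{-1}y:\ My=Mv\}.\tag{1}$$

Thus it depends on $M$ only through its row space, and it decreases as $\Sigma$ increases. With $J_x=J_{M_x}$ and $J_\lambda=\sum_x\lambda_xJ_x$, define

$$\Gamma=\sup_{\Sigma\in\mathcal S_+}\ \min_{\lambda\in\triangle(\mathcal X)}\ \frac1{\xi_{\min}(J_\lambda(\Sigma))}.\tag{2}$$

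Since $\Sigma\preceq dI$, Assumption 2 makes $\Gamma$ finite. Since $J_\lambda(\Sigma)\preceq\Sigma^{-1}$, letting $\Sigma\to\mathbf 1\mathbf 1^\top$ shows that $\Gamma\ge d$.

## 3 Lower Bound for CPE-PL

In this section we construct bounded noise that imitates Gaussian noise, and derive the lower bound from it.

### 3.1 Noise Construction

Let $\phi$ clip each coordinate to $[-\tau,\tau]$, where $\tau=2\sqrt{\ln(16k)}$. We use

$$Z=\sum_{i\ge0}2^{-i}\phi(G_i),\qquad G_0,G_1,\dots\ \text{i.i.d. }N(0,C).\tag{3}$$

The first layer absorbs a shift of $MZ$, except for a residual caused by its clipped coordinates. The next layer absorbs that residual, and so on. We choose $C\succeq\Sigma$ by a fixed-point argument, so that the residuals shrink faster than the layers for every $M$ of rank at most $k$.

**Theorem 1.** For every $d,k\ge1$ and $\Sigma\in\mathcal S_+$ there is a symmetric random vector $Z$ with $\|Z\|_\infty\le4\sqrt{\ln(16k)}$ such that

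$$H^2\big(MZ,\ M(Z+v)\big)\le\tfrac12\,v^\top J_M(\Sigma)\,v$$

for all $v\in\mathbb R^d$ and all matrices $M$ of rank at most $k$.

For comparison, $N(0,\Sigma)$ itself gives $(\frac14+o(1))\,v^\top J_M(\Sigma)v$ as $v\to0$.

**Relation to Grothendieck's inequality.** Take $k=1$ and put $s^2=a^\top\Sigma a$. Theorem 1 shows that $a^\top Z$ and $a^\top Z+s/\sqrt2$ are within total variation distance $1/2$. Hence $\Pr(|a^\top Z|<s/\sqrt8)\le3/4$, and $\mathbb E|a^\top Z|\ge s/12$. Now let $u_i,v_j$ be unit vectors, and let $\Sigma$ be the average of $I$ and the Gram matrix of the $u_i$. Then

$$\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\le\sum_j\Big\|\sum_ia_{ij}u_i\Big\|_2\le 17\,\mathbb E\sum_j\Big|\sum_ia_{ij}Z_i\Big|=O(\|a\|_{\infty\to1}).$$

So the rank-one case already implies Grothendieck's inequality.

### 3.2 Theoretical Analysis

Let $\mathrm{Alt}(\theta)$ be the set of $v$ such that $\|v\|_\infty\le\frac12$, $\|\theta+v\|_2\le L$, and $\theta+v$ has a unique best action different from $x^*$.

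**Theorem 2.** Consider any feedback system of rank $k$, and let $\delta<1/2$.

(i) For every $\Sigma\in\mathcal S_+$ there is an i.i.d. noise law with the following property. For every reward and every $\theta$ with $\mathrm{Alt}(\theta)\ne\emptyset$, the sample complexity $T$ of any $\delta$-correct algorithm under this noise satisfies

$$T\cdot\max_{\lambda\in\triangle(\mathcal X)}\ \inf_{v\in\mathrm{Alt}(\theta)}v^\top J_\lambda(\Sigma)v\ \ge\ \frac{\ln(1/(2.4\delta))}{128\ln(16k)}.$$

(ii) For every $\varepsilon<1/2$,

$$T^*(\varepsilon,\delta)\ \ge\ \frac{\Gamma}{128\ln(16k)}\cdot\frac1{\varepsilon^2}\ln\frac1{2.4\delta}.$$

**Discussion on the gaps.** For full-bandit feedback and linear rewards, Du et al. weaken the dependence on $\Delta_{\min}$ by charging the conditioning of the design to a later gap, $\Delta_{d+1}$. No such refinement exists for general Lipschitz rewards. The instance behind (ii) has only two competitive actions, and all its other gaps can be made arbitrarily large.

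**Discussion on linear estimators.** For linear estimators the logarithm does not appear.

**Proposition 1.** For every $\Gamma'<\Gamma$ there is an i.i.d. noise law under which every unbiased linear estimator of $\theta$, from any fixed sequence of $n$ pulls, has variance at least $2\Gamma'/(\pi n)$ in some unit direction. In particular, $|\sigma|\beta_\sigma^2\ge\frac2\pi\Gamma$ for every global observer set.

## 4 Matching Upper Bounds for CPE-PL

In this section we give the algorithm MW-PE. It attains $O(\Gamma)$ on every system and $O(\Gamma/\ln k)$ on some systems.

### 4.1 Algorithm Procedure

A *$(V,R)$-scheme* measurably assigns, to each $W\succ0$ of trace one, a distribution $\lambda\in\triangle(\mathcal X)$ and maps $F_x:\mathbb R^{m_x}\to\mathbb R^d$. For all $z\in[-1,1]^d$ they must satisfy

$$\mathbb E_{x\sim\lambda}F_x(M_xz)=z,\qquad\mathbb E_{x\sim\lambda}\|F_x(M_xz)\|_W^2\le V,\qquad\max_{x\in\operatorname{supp}\lambda}\|F_x(M_xz)\|_2\le R.$$

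The maps need not be linear. The subroutine Est moves the weight $W$ toward the directions in which its estimates have been noisiest.

**Algorithm 1: Est$(\gamma,\delta)$**

1. Set $\ell=2d+\ln(2/\delta)$, $n=\lceil(144V/\gamma^2+10R/\gamma)\ell\rceil$ and $S_0=0$.
2. For $t=1,\dots,n$:
   - Let $(\lambda,F)$ be assigned to $W_t=e^{S_{t-1}/R^2}/\operatorname{tr}e^{S_{t-1}/R^2}$.
   - Pull $x_t\sim\lambda$, and apply $F_{x_t}$ to the feedback to obtain $\hat z_t$.
   - Set $S_t=S_{t-1}+\hat z_t\hat z_t^\top$.
3. Return $\bar z=\frac1n\sum_t\hat z_t$.

**Algorithm 2: MW-PE**

Set $\hat\theta_0=0$, $\rho_q=2^{-q}L$ and $c_q=1+\rho_{q-1}$. For epochs $q=1,2,\dots$:

1. Run Est$(\rho_q/c_q,\ \delta/(2q^2))$ on the recentered feedback $(y_t-M_{x_t}\hat\theta_{q-1})/c_q$.
2. Set $\hat\theta_q=\hat\theta_{q-1}+c_q\bar z$.
3. If the best action under $\hat\theta_q$ leads all others by more than $2L_p\rho_q$, return it.

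### 4.2 Theoretical Analysis

**Theorem 3.** With any $(V,R)$-scheme, MW-PE is $\delta$-correct. If $\Delta_{\min}\ge L_p\varepsilon$ and $\varepsilon\le1$, its sample complexity is

$$O\left(\Big(\frac V{\varepsilon^2}+\frac R\varepsilon+(V+R)\ln L\Big)\Big(\ln\frac1\delta+d+\ln\ln\frac{8L}\varepsilon\Big)\right).$$

Every feedback system has a linear scheme with $V=9\Gamma$ and $R=7d^{3/2}\sqrt\Gamma$.

**Discussion on the optimality.** Theorems 2 and 3 give, for every feedback system,

$$\frac{\Gamma}{128\ln(16k)}\ \le\ \kappa^*\ \le\ O(\Gamma).$$

The match also holds at finite sample sizes. Since $\Gamma\ge d$, the upper bound is $O(\Gamma\varepsilon^{-2}\ln(1/\delta))$ whenever $L=O(1)$, $\varepsilon\le1/d$ and $\ln(1/\delta)\ge d+\ln\ln(8L/\varepsilon)$.

The next theorem shows that the logarithm in the lower bound is necessary.

**Theorem 4.** For every $n\ge3$ there is a feedback system of rank $k\in[5^n-1,\,100^n]$ with $\kappa^*=\Theta(\Gamma/\ln k)$. It has $n+1$ actions, and each action reports only sums over subsets of its own base arms.

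By Proposition 1, on this system no choice of observer set, allocation or least-squares weights brings the variance constant below $\Omega(\kappa^*\ln k)$. Theorem 4 also shows that the radius in Theorem 1 has optimal order, since a smaller radius would improve Theorem 2.

**On adaptive allocation.** An adaptive algorithm can learn which actions are noisy. For scalar feedback we determine the order of the largest possible gain.

**Proposition 2.** Every system has $\kappa^*_{\rm static}=O(d\,\Gamma)$, which is $O(d\,\kappa^*)$ when $k=1$. For every power of two $d\ge2$, some rank-one system has $\kappa^*=\Theta(d)$, $\kappa^*_{\rm static}=\Theta(d^2)$ and $|\sigma|\beta_\sigma^2=d^3$.

### 4.3 Applications

Suppose that each $M_x$ is a single nonzero row $a_x^\top$ with nonnegative entries, as under full-bandit feedback. Then $a_x^\top\Sigma a_x\le\|a_x\|_1^2$, and equality is approached for all $x$ at once as $\Sigma\to\mathbf 1\mathbf 1^\top$. Therefore

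$$\kappa^*=\Theta(\Gamma),\qquad\frac1\Gamma=\max_\lambda\ \xi_{\min}\Big(\sum_x\lambda_x\frac{a_xa_x^\top}{\|a_x\|_1^2}\Big).\tag{4}$$

**Online ranking.** Only the top item is observed, so the rows are the $d$ unit vectors. Equation (4) gives $\kappa^*=\Theta(d)$, whereas $|\sigma|\beta_\sigma^2=d^2$.

**Task assignments in crowdsourcing.** Take $N$ workers, $N$ tasks and $1\le s<N$. The actions are the matchings with at least $s$ pairs, and each reports the sum over $s$ of its pairs. The rows are then the indicators $a$ of all matchings of size $s$. By symmetry and concavity, the uniform law on these rows is optimal in (4). With $B=\mathbf 1\mathbf 1^\top-I_N$,

$$\mathbb E[aa^\top]=\frac s{N^2}\Big(I+\frac{s-1}{(N-1)^2}B\otimes B\Big).$$

The least eigenvalue of $B\otimes B$ is $-(N-1)$. Hence $\Gamma=sN^2(N-1)/(N-s)$ and $\kappa^*=\Theta(sN^3/(N-s))$.

## 5 Future Work

Our bounds determine the leading term at high confidence. At constant confidence, Theorem 3 carries an additional factor $d$, and the right dependence on the feedback system remains open. It would also be useful to find exponentially large action sets that admit polynomial-time schemes with $V=O(\Gamma)$, and to characterize the systems on which nonlinear estimators help.

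## References

- Arora, S.; and Kale, S. 2007. A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Blei, R. 2014. The Grothendieck inequality revisited. *Mem. Amer. Math. Soc.* arXiv:1111.7304.
- Chen, J. Y.; Valiant, G.; and Valiant, P. 2020. Worst-case analysis for randomly collected data. *NeurIPS*.
- Chen, S.; Lin, T.; King, I.; Lyu, M. R.; and Chen, W. 2014. Combinatorial pure exploration of multi-armed bandits. *NIPS*.
- Creutzig, J.; and Wojtaszczyk, P. 2004. Linear vs. nonlinear algorithms for linear problems. *J. Complexity* 20.
- Du, Y.; Kuroki, Y.; and Chen, W. 2021. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*. arXiv:2006.07905.
- Ezer, D.; Peled-Cohen, A.; and Mansour, Y. 2026. Stochastic linear bandits with parameter noise. arXiv:2601.23164.
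- Fiez, T.; Jain, L.; Jamieson, K.; and Ratliff, L. 2019. Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Hairer, M.; and Mattingly, J. C. 2006. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164.
- Juditsky, A.; and Nemirovski, A. 2018. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Kuroki, Y.; Honda, J.; and Sugiyama, M. 2020. Combinatorial pure exploration with full-bandit feedback and beyond. arXiv:2012.15584.
- Lin, T.; Abrahao, B.; Kleinberg, R.; Lui, J.; and Chen, W. 2014. Combinatorial partial monitoring game with linear feedback and its applications. *ICML*.
- Maurey, B. 1974. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
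- Pisier, G. 2012. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8.
- Weltz, J.; Fiez, T.; Volfovsky, A.; Laber, E.; Mason, B.; Nassif, H.; and Jain, L. 2023. Experimental designs for heteroskedastic variance. *NeurIPS*.

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 1

We first prove two lemmas. Let $D(g)$ be the diagonal matrix with entries $\mathbf 1\{|g_e|>\tau\}$. The Jacobian of $\phi$ is $I-D(g)$ almost everywhere.

**Lemma 1.** There is $C\succeq\Sigma$ such that $G\sim N(0,C)$ satisfies $\mathbb E[D(G)\,C\,D(G)]\preceq C/(8k)$.

*Proof.* The set $\mathcal C=\{C\succeq\Sigma:\ C_{ee}\le2\text{ for all }e\}$ is nonempty, compact and convex. On it define

$$\Phi(C)=\Sigma+8k\,\mathbb E_{G\sim N(0,C)}[D(G)\,C\,D(G)].$$

This map is continuous, because nondegenerate Gaussian laws depend continuously on their covariance in total variation. Also $\Phi(C)\succeq\Sigma$. Since $C_{ee}\le2$, we have $\Pr(|G_e|>\tau)\le e^{-\tau^2/4}=1/(16k)$. Thus $\Phi(C)_{ee}\le1+8k\cdot2/(16k)=2$.

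So $\Phi$ maps $\mathcal C$ into itself. Brouwer's theorem gives $C=\Phi(C)$, and this $C$ has the claimed property. ∎

Define $Z$ by (3) with this $C$. It is symmetric, and $\|Z\|_\infty\le2\tau=4\sqrt{\ln(16k)}$.

**Lemma 2.** Let $M$ have $m\le k$ rows and satisfy $MCM^\top=I_m$. For each $u\in\mathbb R^m$ there is a random variable $\psi$ with $\mathbb E\psi^2\le2\|u\|_2^2$ such that

$$\mathbb E[u^\top\nabla f(MZ)]=\mathbb E[f(MZ)\,\psi]$$

for all bounded smooth $f$ with bounded gradient.

*Proof.* Write $D_i=D(G_i)$, and set

$$u_0=u,\qquad u_{i+1}=MD_iCM^\top u_i .$$

Then $u_i$ depends only on $G_0,\dots,G_{i-1}$.

The vector $w=CM^\top u_i$ satisfies $w^\top C^{-1}w=\|u_i\|_2^2$, so $ww^\top\preceq\|u_i\|_2^2\,C$. By Lemma 1,

$$\mathbb E\big[\|u_{i+1}\|_2^2\,\big|\,G_0,\dots,G_{i-1}\big]\le\|u_i\|_2^2\operatorname{tr}\big(M\,\mathbb E[D_iCD_i]\,M^\top\big)\le\frac m{8k}\|u_i\|_2^2.$$

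Hence $\mathbb E\|u_i\|_2^2\le8^{-i}\|u\|_2^2$.

The variables $\psi_i=2^iu_i^\top MG_i$ are martingale differences, and $\mathbb E\psi_i^2=4^i\,\mathbb E\|u_i\|_2^2\le2^{-i}\|u\|_2^2$. So $\psi=\sum_i\psi_i$ converges in $L^2$, with $\mathbb E\psi^2\le2\|u\|_2^2$.

Condition on all $G_j$ with $j\ne i$. Then $u_i$ is fixed and $f(MZ)$ is a Lipschitz function of $G_i$. We apply Gaussian integration by parts, $\mathbb E[h(G)\,b^\top G]=\mathbb E[\nabla h(G)^\top Cb]$, with $b=M^\top u_i$. It gives

$$\mathbb E[f(MZ)\psi_i]=\mathbb E\big[\nabla f(MZ)^\top M(I-D_i)CM^\top u_i\big]=\mathbb E\big[\nabla f(MZ)^\top(u_i-u_{i+1})\big].$$

The sum over $i$ telescopes, and $u_i\to0$ in $L^2$. ∎

*Proof of Theorem 1.* The case $M=0$ is trivial. Both sides of the inequality depend only on the row space of $M$, so we may assume that $M$ is as in Lemma 2. Put $u=Mv$. By (1),

$$\|u\|_2^2=v^\top J_M(C)v\le v^\top J_M(\Sigma)v.$$

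Let $\varphi$ be the density of $N(0,\iota I_m)$. Then $p(y)=\mathbb E\,\varphi(y-MZ)$ is the smooth positive density of $MZ$ plus an independent $N(0,\iota I_m)$ vector. Lemma 2 with $f=\varphi(y-\cdot)$ gives $u^\top\nabla p(y)=-\mathbb E[\varphi(y-MZ)\psi]$. By Cauchy–Schwarz,

$$\int\frac{(u^\top\nabla p)^2}{p}\,dy\le\int\mathbb E[\varphi(y-MZ)\psi^2]\,dy\le2\|u\|_2^2.$$

Integrating the derivative of $\sqrt p$ along the segment from $y-u$ to $y$, and using Cauchy–Schwarz again, we obtain

$$\int\big(\sqrt{p(y)}-\sqrt{p(y-u)}\big)^2dy\le\int\big(u^\top\nabla\sqrt p\big)^2dy\le\tfrac12\|u\|_2^2.$$

Let $\iota\to0$. The theorem follows because $H^2$ is jointly lower semicontinuous under weak convergence. ∎

### A.2 Proof of Theorem 2

(i) Take $Z$ from Theorem 1. Put $b=8\sqrt{\ln(16k)}$ and use the centered noise $\eta=Z/b\in[-\frac12,\frac12]^d$.

For $v\in\mathrm{Alt}(\theta)$, consider the instance with i.i.d. outcomes $\theta+\eta+2\zeta v$, where $\zeta$ is an independent fair bit. Its mean is $\theta+v$. Its noise $\eta+(2\zeta-1)v$ is centered and lies in $[-1,1]^d$, so the instance is admissible.

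Let $P_x$ and $Q_x$ be the laws of $M_x(\theta+\eta)$ and $M_x(\theta+\eta+2v)$. Action $x$ has feedback law $P_x$ in the original instance and $(P_x+Q_x)/2$ in the alternative. Let $p,q$ be densities of $P_x,Q_x$ with respect to a common measure. Using $\mathrm{KL}\le\chi^2$, then $(\sqrt p+\sqrt q)^2\le2(p+q)$, and then Theorem 1 with shift $2bv$, we get

$$\mathrm{KL}\Big(P_x\,\Big\|\,\frac{P_x+Q_x}2\Big)\le\frac12\int\frac{(p-q)^2}{p+q}\le H^2(P_x,Q_x)\le128\ln(16k)\,v^\top J_x(\Sigma)v.$$

Cut the algorithm off after $T$ pulls. Let $n_x$ be its expected number of pulls of $x$ in the original instance, so that $\sum_xn_x\le T$. The event that it has returned $x^*$ has probability at least $1-\delta$ in the original instance and at most $\delta$ in the alternative.

We now use the chain rule, data processing, and the bound $\mathrm{kl}(1-\delta,\delta)\ge\ln(1/(2.4\delta))$ for the Bernoulli divergence (Kaufmann, Cappé and Garivier 2016). They yield

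$$128\ln(16k)\sum_xn_x\,v^\top J_x(\Sigma)v\ \ge\ \ln\frac1{2.4\delta}\qquad\text{for all }v\in\mathrm{Alt}(\theta).\tag{5}$$

The $n_x$ do not depend on $v$. Choosing $\lambda\in\triangle(\mathcal X)$ with $T\lambda_x\ge n_x$ proves (i).

(ii) Pick two actions and set $\bar r(x_1,\theta)=L_p\varepsilon$ and $\bar r(x_2,\theta)=L_p\|\theta\|_2$. Give all other actions any negative constant reward.

At $\theta=0$ the gap is $L_p\varepsilon$, and $\mathrm{Alt}(0)$ contains every $v$ with $\varepsilon<\|v\|_2\le\frac12$. The infimum in (i) is therefore at most $\varepsilon^2\xi_{\min}(J_\lambda(\Sigma))$. The bound $T^*$ must hold for all noise laws, so we may take the supremum over $\Sigma$. ∎

### A.3 Proof of Proposition 1

Choose $\Sigma$ whose value in (2) exceeds $\Gamma'$. Raising its diagonal entries to one does not lower this value. Let $\eta$ be the vector of signs of $G\sim N(0,\Sigma)$.

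The covariance of $\eta$ has entries $\frac2\pi\arcsin\Sigma_{ef}$. The power series of $\arcsin$ has nonnegative coefficients, so the Schur product theorem gives the classical bound $\operatorname{Cov}\eta\succeq\frac2\pi\Sigma$.

By the Gauss–Markov theorem, an unbiased linear estimator from $n$ pulls with frequencies $\lambda$ has covariance at least

$$(nJ_\lambda(\operatorname{Cov}\eta))^{-1}\succeq\tfrac2\pi(nJ_\lambda(\Sigma))^{-1}.$$

This proves the first claim. For the second, apply it to least squares on one pass over $\sigma$. There $n=|\sigma|$ and the error never exceeds $\beta_\sigma$. Now let $\Gamma'\uparrow\Gamma$. ∎

### A.4 Proof of Theorem 3

**Lemma 3.** Every system has a linear $(9\Gamma,\,7d^{3/2}\sqrt\Gamma)$-scheme.

*Proof.* Fix $W$ and put $W'=\frac12(W+I/d)$. Consider pairs $(\lambda,P)$ in which $\lambda$ has full support, each $d\times d$ matrix $P_x$ has its rows in the row space of $M_x$, and $\sum_xP_x=I$. These pairs form a convex set. The continuous function

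$$\Psi(\lambda,P;\Sigma)=\sum_x\lambda_x^{-1}\operatorname{tr}(W'P_x\Sigma P_x^\top)$$

is jointly convex in $(\lambda,P)$ and linear in $\Sigma$.

For $\Sigma\in\mathcal S_+$, the choice $P_x=\lambda_xJ_\lambda^{-1}J_x$ gives $\Psi=\operatorname{tr}(W'J_\lambda^{-1})$. Since distributions of full support are dense, $\inf_{\lambda,P}\Psi\le\Gamma$. The same holds for singular $\Sigma\in\mathcal S$, by comparing with $(\Sigma+\iota I)/(1+\iota)$ and letting $\iota\to0$.

As $\mathcal S$ is compact and convex, Sion's (1958) minimax theorem allows us to exchange the infimum over pairs and the supremum over $\mathcal S$. So one pair has $\Psi\le2\Gamma$ on all of $\mathcal S$, and in particular at $\Sigma=zz^\top$ for $z\in[-1,1]^d$. With $U_x=P_x/\lambda_x$, this says

$$\sum_x\lambda_xU_x=I,\qquad z^\top\Big(\sum_x\lambda_xU_x^\top W'U_x\Big)z\le2\Gamma .$$

By Carathéodory's theorem we can reduce the support of $\lambda$ to at most $3d^2$ actions, while keeping the $U_x$ and both matrix sums unchanged. Let $\lambda'$ be the average of $\lambda$ and the uniform law on its support. Sample from $\lambda'$ and set $F_x(M_xz)=(\lambda_x/\lambda'_x)U_xz$.

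This estimator is unbiased. Since $\lambda_x\le2\lambda'_x$, it satisfies $\sum_x\lambda'_x\|F_x(M_xz)\|_{W'}^2\le4\Gamma$. From $W\preceq2W'$ we get the second-moment bound $8\Gamma$. From $\lambda'_x\ge1/(6d^2)$ and $W'\succeq I/(2d)$ we get $\|F_x(M_xz)\|_2^2\le48d^3\Gamma$.

Finally, round $W$ to a finite net of mesh $1/(48d^3)$ in operator norm. This makes the assignment measurable and raises $8\Gamma$ to at most $9\Gamma$. ∎

**Lemma 4.** Suppose Est receives feedback $M_{x_t}z_t$, where the $z_t\in[-1,1]^d$ are independent with common mean $\mu$. Then $\|\bar z-\mu\|_2\le\gamma$ with probability at least $1-\delta$.

*Proof.* The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, together with $e^Y\preceq I+2Y$ for $0\preceq Y\preceq I$, gives

$$\operatorname{tr}e^{S_t/R^2}\le\big(1+2\|\hat z_t\|_{W_t}^2/R^2\big)\operatorname{tr}e^{S_{t-1}/R^2}.$$

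Taking conditional expectations yields $\mathbb E\operatorname{tr}e^{S_n/R^2}\le d\,e^{2nV/R^2}$. By Markov's inequality, except with probability $de^{-\ell}\le\delta/2$,

$$\xi_{\max}(S_n)\le2nV+R^2\ell .$$

Let $a=\min\{1/(2R),\sqrt{\ell/(2nV)}\}$ and fix a unit vector $u$. Since $e^{s-s^2}\le1+s$ for $|s|\le\frac12$,

$$\mathbb E\big[\exp\big(a\,u^\top\hat z_t-a^2(u^\top\hat z_t)^2\big)\,\big|\,\text{past}\big]\le1+a\,u^\top\mu\le e^{a\,u^\top\mu}.$$

Hence $n\,u^\top(\bar z-\mu)\le a\,u^\top S_nu+\ell/a$, except with probability $e^{-\ell}$.

Take a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. This costs probability at most $\delta/2$. Outside both bad events,

$$\|\bar z-\mu\|_2\le\frac2n\Big(a(2nV+R^2\ell)+\frac\ell a\Big)\le6\sqrt{\frac{V\ell}n}+\frac{5R\ell}n\le\gamma.\qquad∎$$

*Proof of Theorem 3.* Suppose $\|\hat\theta_{q-1}-\theta\|_2\le\rho_{q-1}$, which holds for $q=1$. Conditionally on the past, the vectors $z_t=(\theta-\hat\theta_{q-1}+\eta_t)/c_q$ of epoch $q$ satisfy the hypothesis of Lemma 4. So $\|\hat\theta_q-\theta\|_2\le\rho_q$, except with probability $\delta/(2q^2)$. By induction, all these bounds hold with probability at least $1-\delta$.

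On this event every reward is estimated within $L_p\rho_q$ in epoch $q$. So any returned action is $x^*$, and the algorithm stops no later than the first epoch $q^*$ with $\rho_{q^*}<\varepsilon/4$.

We have $\rho_{q^*}\ge\varepsilon/8$, $q^*\le\log_2(8L/\varepsilon)$ and $c_q/\rho_q=2+1/\rho_q$. Therefore $\sum_{q\le q^*}(c_q/\rho_q)^j=O(\varepsilon^{-j}+\ln L)$ for $j=1,2$. Summing the epoch lengths gives the stated bound. Lemma 3 gives the last claim. ∎

### A.5 Proof of Theorem 4

**The system.** Let $\mathcal N=\{a\in\mathbb Z^n\setminus\{0\}:\|a\|_2\le2\sqrt n\}$ and $N=|\mathcal N|$. The ball contains $\{-2,\dots,2\}^n$, and each of its points has $e^{4n-\|a\|_2^2}\ge1$. Hence

$$5^n-1\le N\le e^{4n}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^n\le100^n .$$

The base arms are $\mathcal N\cup[n]$, and we write an outcome as $z=(p,w)\in\mathbb R^{\mathcal N}\times\mathbb R^n$. Let the rows of $Q$ be the indicators of all subsets of $\mathcal N$ that have two or three elements and sum to zero. Let $b_j$ be the indicator of $\{a\in\mathcal N:a_j>0\}$. The actions are:

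- $x_0=\mathcal N$, which reveals $p$;
- $x_j=\mathcal N\cup\{j\}$ for $j\in[n]$, which reveals $Qp$ and $b_j^\top p+w_j$.

Assumption 2 holds. Let $A$ be the $N\times n$ matrix with rows $a^\top$, $a\in\mathcal N$.

**Lemma 5.**

1. $\ker Q=\operatorname{range}A$. In particular, the system has rank $k=N$.
2. $\|Ag\|_\infty\ge\sqrt n\,\|g\|_2$ for all $g\in\mathbb R^n$.
3. There is $\omega\ge\sqrt N$ such that $b_j^\top A=\omega\sqrt n\,e_j^\top$ for all $j$.

*Proof.* (1) Clearly $QA=0$. Conversely, let $Qp=0$. After subtracting some $Ag$, we may assume that $p_{e_j}=0$ for all $j$. The two-element rows give $p_{-a}=-p_a$.

We show that $p_a=0$ by induction on $\|a\|_1$. Suppose $\|a\|_1\ge2$ and $a$ is not of the form $\pm2e_j$. Choose $j$ with $a_j\ne0$ and put $c=\operatorname{sign}(a_j)e_j$. Then $\{a-c,\,c,\,-a\}$ is a zero-sum triple in $\mathcal N$, so $p_a=p_{a-c}+p_c=0$. We treat $2e_j$ after the other points with $\|a\|_1=2$, using the triple $\{e_j+e_i,\ e_j-e_i,\ -2e_j\}$ with $i\ne j$.

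It follows that $x_j$ has rank $N-n+1$ for $j\ge1$, while $x_0$ has rank $N$.

(2) For a unit vector $g$, round $\frac32\sqrt n\,g$ to a nearest integer vector $a$. The rounding error has norm at most $\sqrt n/2$. So $\|a\|_2\le2\sqrt n$ and $a^\top g\ge\sqrt n$.

(3) The set $\mathcal N$ is invariant under signed permutations of the coordinates. Hence $b_j^\top A=Ke_j^\top$, where $2nK=\sum_{a\in\mathcal N}\|a\|_1\ge N$. Put $\omega=K/\sqrt n$. Then $\omega^2\ge N^2/(4n^3)\ge N$, because $5^n-1\ge4n^3$ for $n\ge3$. ∎

**The design value is large.** Take

$$\Sigma=\frac1{8n}(AA^\top\oplus0)+\frac12I\ \in\ \mathcal S_+ .$$

Given $\lambda$, choose $j\in[n]$ with $\lambda_{x_j}\le1/n$, and let $v=(0,e_j)$. Every action other than $x_j$ has $M_xv=0$.

The vector $y=(Ae_j/(\omega\sqrt n),\,0)$ satisfies $M_{x_j}y=M_{x_j}v$ and $yy^\top\preceq(8/\omega^2)\Sigma$. By (1), $v^\top J_\lambda(\Sigma)v\le8/(n\omega^2)$. Hence

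$$\Gamma\ge n\omega^2/8.\tag{6}$$

**A nonlinear scheme.** The observation $Qp$ determines the coset $p+\operatorname{range}A$. Let $\bar p$ be the element of this coset with least $\ell_\infty$ norm, breaking ties by least $\ell_2$ norm. It is unique and is a semialgebraic, hence measurable, function of $Qp$.

Write $p-\bar p=Ag$, and define $h(p)\in\mathbb R^n$ by

$$h_j(p)=b_j^\top(p-\bar p)=\omega\sqrt n\,g_j .$$

If $\|p\|_\infty\le1$, then $\|Ag\|_\infty\le2$, and Lemma 5 gives $\|h(p)\|_2\le2\omega$. From the feedback of $x_0$ we can compute $p$ and $h(p)$. From the feedback of $x_j$ we can compute $h_j(p)+w_j$, by subtracting $b_j^\top\bar p$.

Given $W$, let $W_{jj}$ be its diagonal entry at base arm $j\in[n]$. Pull $x_j$ with probability $\lambda_j=\frac14(W_{jj}+1/n)$, and pull $x_0$ with the remaining probability $\lambda_0\ge\frac12$. Output

$$F_{x_0}=\lambda_0^{-1}\big(p,\,-h(p)\big),\qquad F_{x_j}=\lambda_j^{-1}\big(0,\,(h_j(p)+w_j)e_j\big).$$

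The terms in $h$ cancel in expectation, so the mean is $(p,w)$. For $z$ in the cube, $W\preceq I$ and $n\le N\le\omega^2$ give

$$\mathbb E\|F\|_W^2\le2\big(N+4\omega^2\big)+4\|h(p)+w\|_2^2\le46\,\omega^2,\qquad\|F\|_2\le12n\omega .$$

By Theorem 3 and (6), $\kappa^*=O(\omega^2)=O(\Gamma/n)=O(\Gamma/\ln k)$. Theorem 2 gives the reverse bound. ∎

### A.6 Proof of Proposition 2

The design of Lemma 3 for $W=I/d$ has $\mathbb E\|F\|_2^2\le9d\,\Gamma$. Using it for every $W$ gives a scheme with $V=9d\,\Gamma$, under which MW-PE is static. So $\kappa^*_{\rm static}=O(d\,\Gamma)$. When $k=1$, this is $O(d\,\kappa^*)$ by Theorem 2.

For the example, take $d$ actions whose feedback rows $h_1^\top,\dots,h_d^\top$ form a $\pm1$ Hadamard matrix. The eigenvalues of $J_\lambda(\Sigma)$ are $d\lambda_j/(h_j^\top\Sigma h_j)$. The minimum in (2) therefore equals $\frac1d\sum_jh_j^\top\Sigma h_j=\operatorname{tr}\Sigma$. Thus $\Gamma=d$ and $\kappa^*=\Theta(d)$.

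The only global observer set is $\mathcal X$, and $\beta_\sigma^2=\max\frac1d\sum_j(h_j^\top\eta_j)^2=d^2$. So $|\sigma|\beta_\sigma^2=d^3$.

Finally, use the reward from Theorem 2(ii). Suppose a static $\delta$-correct algorithm has sample complexity $T$ at $\theta=0$ for every noise law. Let $\lambda$ be the expected frequencies of its first $T$ scheduled actions. These do not depend on the noise, so we may choose $\Sigma$ afterwards.

Pick $j$ with $\lambda_j\le1/d$, and let $\Sigma=\frac12(h_jh_j^\top+I)$. Then $\xi_{\min}(J_\lambda(\Sigma))\le2/d^2$. Since $n_x\le T\lambda_x$, inequality (5) gives

$$T=\Omega\big(d^2\varepsilon^{-2}\ln(1/(2.4\delta))\big).$$

Hence $\kappa^*_{\rm static}=\Theta(d^2)$. ∎
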